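# Attracting Cycles of the Newton Method Accumulating at Critical Solutions of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton-type methods are known to be attracted to a critical solution at which the equation is 2-regular in some null direction of the Jacobian. We show that without this property, attraction can give way to infinitely many stable cycles, and that for certain multiplicities this is the generic situation. Consider a real analytic equation and a solution of corank one and multiplicity $m$, at which the second derivative satisfies an explicit generic condition. If $m$ is even and not a power of two, then for almost every value of the leading coefficient of the reduced equation, the full-step Newton method has attracting cycles accumulating at the solution. Along a sequence of radii tending to zero, these cycles attract asymptotically at least half of the ball around the solution. If $m$ is odd and divides no number $2^j+1$, the same holds for almost every coefficient in a half-line, and the attracted share tends to one. For the even multiplicities above, a sign condition on the second derivative forces every starlike domain of convergence to have measure zero. The Levenberg–Marquardt method with regularization exponent greater than two is trapped as well. We also exhibit such cycles for the smooth reformulation of an explicit polynomial complementarity problem in two variables.

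**Keywords** Nonlinear equation · Singular solution · Critical solution · 2-Regularity · Newton method · Attracting cycle · Starlike domain · Nonlinear complementarity problem

**Mathematics Subject Classification** 65H10 · 65J15 · 37N30 · 90C33

## 1 Introduction

Much of the local theory of the Newton method at singular solutions rests on one hypothesis: 2-regularity of the operator in some direction from the null space of its Jacobian. For smooth equations, it yields linear convergence with ratio $1/2$ from a starlike domain that has density one at the solution [6, 15]. A singular solution with this property is necessarily critical [10], and attraction to it persists for perturbed Newton methods, including the Levenberg–Marquardt method [9]. Equations with strongly semismooth derivatives were treated by Oberlin and Wright [14] and by Fischer, Izmailov and Jelitte [5], where the hypothesis is called the key assumption.

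This theory does not say whether the key assumption is responsible for attraction itself or only for the ratio $1/2$. The question matters for smooth reformulations of complementarity problems, where the set of directions not covered by the theory need not be thin [5]. In [5, Example 5.1], the method converges from the excluded side too, with ratio $2/3$. Similarly, the classical results on higher-order singularities [3, 6] give the ratio $1-1/m$ at solutions of corank one and multiplicity $m$. For $m\ge4$, however, they require some second-order terms to vanish.

The closest earlier work is due to Griewank and Osborne [7]. They showed that at irregular singularities of multiplicity three, the method may converge, diverge or behave chaotically, depending on one parameter. Our use of a scalar recursion for the rescaled residual goes back to their analysis. Recent works on corank-one solutions, such as [2, 8, 11], study modified algorithms.

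In this paper we identify a different kind of failure. It occurs at corank-one solutions of analytic equations with a generic second derivative, when the multiplicity divides no number of the form $2^j$ or $2^j+1$. These multiplicities are $6,7,10,12,14,15,\dots$. If $m$ is even, then for almost every value of the leading coefficient of the reduced equation, the solution is a limit of attracting cycles of the Newton method. Along a sequence of radii, these cycles attract asymptotically at least half of the ball. Thus the density-one conclusion of [6] fails for almost all such solutions, and not just in some range of parameters. If $m$ is odd, then for almost every coefficient in a half-line, the attracted share tends to one along a sequence of radii.

For a polynomial in one variable, the number of attracting cycles is finite by Fatou's theorem [12]. In several variables, maps with infinitely many sinks are classically obtained by Baire category arguments near homoclinic tangencies [1, 13]. The mechanism here is different, and it produces examples with integer coefficients.

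To describe it, let $x$ be the coordinate along the null space, and $z$ the residual of the nonsingular part of the system. If $\|z\|\approx|x|^a$ with $2\le a<m-1$, a Newton step barely moves $x$ and replaces $a$ by $2\min\{a,m-a\}$. A step comparable to $x$, which we call long, is taken only when $a\ge m-1$. At a sparse sequence of scales, the exponent arrives exactly at $m-1$. The resulting step can point away from the solution and cancel the next step toward it.

Section 2 gives the setting and the estimates for one step. Section 3 follows the iterates between long steps. The main theorem is proved in Sect. 4, and starlike domains are discussed in Sect. 5. Section 6 deals with a complementarity problem.

We write $a\asymp b$ if $a/b$ stays between two positive constants. For $\beta,z\in\mathbb C^{p-1}$, we set $\langle\beta,z\rangle:=\sum_i\beta_iz_i$. Powers of mappings denote iterates. A set is *starlike* with respect to $\bar u$ if with every $u$ it contains $\bar u+\lambda(u-\bar u)$ for all $\lambda\in(0,1]$. Measure always means Lebesgue measure.

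## 2 Preliminaries and Problem Setting

Let $p\ge2$, and let $\Phi:\mathbb R^p\to\mathbb R^p$ be real analytic near a solution $\bar u$ of
$$\Phi(u)=0,\tag{1}$$
with $\operatorname{rank}\Phi'(\bar u)=p-1$. The Newton method replaces $u$ by $u^+=u+v$, where
$$\Phi(u)+\Phi'(u)v=0.\tag{2}$$
An *attracting cycle* is an asymptotically stable periodic orbit of this iteration, of period greater than one, along which $\Phi'$ is nonsingular. Its *basin* is the open set of starting points attracted to it.

The method is affine invariant. We can therefore fix coordinates in which $\bar u=0$, $u=(x,y)\in\mathbb R\times\mathbb R^{p-1}$, and $\Phi=(G,f)$ with
$$G(u)=y+q(u)+O(\|u\|^3),\qquad f(u)=O(\|u\|^2),$$
where $q$ is a quadratic mapping and $f$ is scalar. Set $z:=G(u)$. Then $(x,z)$ are local analytic coordinates, and we write $f(u)=E(x,z)$. Equation (1) reduces to $E(x,0)=0$.

If $E(\cdot,0)\equiv0$, the local Lipschitzian error bound holds, and $\bar u$ is noncritical in the sense of [10]. Otherwise,
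$$E(x,0)=\gamma x^m+O(|x|^{m+1}),\qquad\gamma\ne0,$$
and $\bar u$ is an isolated critical solution of *multiplicity* $m$. The key assumption of [5] holds if and only if $m=2$.

For $m\ge3$, the quadratic part of $f$ has the form $x\langle\beta,y\rangle+c(y)$, where $c$ is a quadratic form. For $\langle\beta,z\rangle\ne0$, define
$$R(z):=q\left(\frac{c(z)}{\langle\beta,z\rangle},\,-z\right),$$
which is homogeneous of degree two. Set $w=w_1:=q(1,0)$ and $w_{j+1}:=R(w_j)$. Let $J$ be the largest integer with $2^J<m$. The following assumptions are in force throughout.

**(A1)** The multiplicity $m$ is finite and divides no number of the form $2^j$ or $2^j+1$.

**(A2)** $\langle\beta,w_j\rangle\ne0$ for $j=1,\dots,J+1$.

For even $m$, (A1) says that $m$ is not a power of two. In all cases it implies $m\ge6$. Assumption (A2) means that $\Phi$ is 2-regular at $\bar u$ in the directions $(0,w_j)$, which lie outside the null space. It requires finitely many rational functions of $(q,\beta,c)$ to be nonzero, and it holds for $c=0$, $\|\beta\|=1$, $q(u)=(x^2+\langle\beta,y\rangle^2)\beta$. Hence it holds on an open set of full measure of triples $(q,\beta,c)$.

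Call a vector $W$ *admissible* if $\langle\beta,R^i(W)\rangle\ne0$ for $i=0,\dots,J-1$. By (A2), $w$ and $R(w)$ are admissible. Consequently, $R(y)$ is admissible for almost every $y$.

Let $\xi$ be the $x$-component of $v$. Equation (2) is equivalent to $G'(u)v=-z$ and $D\xi=-N$, where $D:=E_x(x,z)$ and $N:=E(x,z)-E_z(x,z)z$. In particular, $\Phi'(u)$ is nonsingular exactly when $D\ne0$. Taylor's formula gives
$$\begin{aligned}D&=m\gamma x^{m-1}+\langle\beta,z\rangle+O(|x|^m+\|u\|\|z\|),\\ N&=\gamma x^m-c(z)+O(|x|^{m+1}+\|u\|\|z\|^2).\end{aligned}\tag{3}$$
Moreover, $v=(\xi,-z)+O(\|u\|(|\xi|+\|z\|))$ and $z^+=G(u+v)-G(u)-G'(u)v$. Therefore, for small $u$ and $\xi$,
$$z^+=q(\xi,-z)+O\big((\|u\|+|\xi|)(|\xi|+\|z\|)^2\big).\tag{4}$$
These formulas also hold for the holomorphic extension of $\Phi$.

For $\zeta=(\zeta_1,\zeta_2)\in\mathbb R\times\mathbb R^{p-1}$, set
$$X(\zeta):=\zeta_1+\frac{c(\zeta_2)}{\langle\beta,\zeta_2\rangle},\qquad V(\zeta):=\frac{R(\zeta_2)}{X(\zeta)^2}.$$
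Whenever these are defined, (3) and (4) show that the step from $\lambda\zeta$ gives
$$x^+=\lambda X(\zeta)+O(\lambda^2),\qquad z^+=(x^+)^2\big(V(\zeta)+O(|\lambda|)\big)\tag{5}$$
as $\lambda\to0$. The subsequent steps are described by the next lemma.

**Lemma 2.1** *Fix $\sigma>0$ and $\theta\in(0,1/2]$. Consider complex $(x,z)$ with $0<\|z\|\le|x|$ and $|\langle\beta,z\rangle|\ge\sigma\|z\|$, and set*
$$t:=\frac{\langle\beta,z\rangle}{\gamma x^{m-1}},\qquad r:=m-1+t.$$
*The following assertions hold as $x\to0$.*

*(a) If $\|z\|\ge|x|^{m/2-\theta}$, then $D\ne0$, $\xi=O(\|z\|)$, and $z^+=R(z)+O(|x|^{2\theta}\|z\|^2)$.*

*(b) If $\|z\|\le|x|^{m/2+\theta}$, then*
$$D=\gamma x^{m-1}\big(m+t+O(|x|(1+|t|))\big),\qquad N=\gamma x^m\big(1+O(|x|^{2\theta})\big).$$
*If also $D\ne0$ and $\xi$ is small, then $z^+=\xi^2(w+O(|x|^{2\theta}+|\xi|))$.*

*(c) If $\|z\|\le|x|^{m/2+\theta}$ and $\min\{|r|,|r+1|\}\ge\sigma(1+|t|)$, then $D\neq0$ and*
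$$x^+=\frac{r}{r+1}\,x\,\big(1+O(|x|^{2\theta})\big),\qquad z^+=\frac{(x^+)^2}{r^2}\big(w+O(|x|^{2\theta})\big).$$

**Proof** We have $\|u\|\asymp|x|$. In case (a), (3) gives $D=\langle\beta,z\rangle(1+O(|x|))$ and $N=-c(z)+O(|x|^{2\theta}\|z\|^2)$. Hence $\xi=c(z)/\langle\beta,z\rangle+O(|x|^{2\theta}\|z\|)$, and (4) applies.

In case (b), the formulas for $D$ and $N$ follow from (3). Since $D=O(|x|^{m/2+\theta})$, we have $\|z\|/|\xi|=\|z\||D|/|N|=O(|x|^{2\theta})$, and (4) applies again. In case (c), assertion (b) gives $\xi=-x(r+1)^{-1}(1+O(|x|^{2\theta}))$, and both formulas follow. □

## 3 Behavior of the Iterates Between Long Steps

Let $[a]:=\operatorname{dist}(a,2m\mathbb Z)$, and let $T(a):=2\min\{a,m-a\}$ be the tent map of $[0,m]$. Then $T([a])=[2a]$, so the $T$-orbit of $2$ is $a_j:=[2^j]$, $j\ge1$. Since $m$ is not a power of two, each $a_j$ is an even integer in $[2,m-1]$ different from $m/2$.

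Define $e_j=\pm2^{j-1}$ by the requirement $2e_j\equiv a_j\pmod{2m}$. Thus $e_{j+1}=2e_j$ if $a_j<m/2$, and $e_{j+1}=-2e_j$ otherwise.

Lemma 2.1 suggests that iterates started at $(x_1,z_1)=(x,x^2W)$ satisfy $x_j\approx\chi_jx$ and $z_j\approx x_j^{a_j}W_j$, where $\chi_1=1$, $W_1=W$, and
$$(\chi_{j+1},W_{j+1}):=\begin{cases}(\chi_j,\ R(W_j))&\text{if }a_j<m/2,\\[2pt] (\chi_j,\ \gamma^2w/\langle\beta,W_j\rangle^2)&\text{if }m/2<a_j<m-1,\\[2pt] (\chi_jr/(r+1),\ w/r^2)&\text{if }a_j=m-1.\end{cases}\tag{6}$$
In the last line, $r:=m-1+\langle\beta,W_j\rangle/\gamma$.

A run of $i$ doublings starting from an exponent at least $2$ ends in $[2^{i+1},m)$, so $i\le J-1$. Hence each $W_j$ is a multiple of $R^i(W)$ or $R^i(w)$ with $i\le J-1$. For admissible $W$, it follows that $|\langle\beta,W_j\rangle|\asymp\|W_j\|$. Until the third rule in (6) is first used, induction shows that $W_j$ is homogeneous of degree $e_j$ in $W$ and of degree $(a_j-2e_j)/m$ in $\gamma$.

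If $m$ is even, the third rule is never used. In this case we call every admissible vector *escaping*.

If $m$ is odd, let $\ell$ be the order of $2$ modulo $m$, and set $d:=2^\ell$. By (A1), $a_j=m-1$ exactly when $\ell$ divides $j$, and then $2^j\equiv m+1\pmod{2m}$. In particular, $e_\ell=-d/2$. The successive values $r_1,r_2,\dots$ of $r$ in (6) therefore satisfy
$$r_{i+1}=P(r_i),\qquad P(r):=m-1+\mu r^d,\qquad\mu=\mu_0\gamma^{(d-1)/m},$$
where $\mu_0\ne0$ depends only on $m,q,\beta,c$. For odd $m$, we always take $|\gamma|$ so large that $|\mu|\ge m+2$. We call an admissible $W$ *escaping* if $r_i\notin\{0,-1\}$ for all $i$ and $|r_i|\to\infty$.

**Lemma 3.1** *(a) The escaping vectors form an open subset of $\mathbb C^{p-1}$. Locally uniformly on this set,*
$$\chi_j\to\chi(W)\ne0,\qquad\ln\|W_j\|=-e_jb(W)+O(1),\tag{7}$$
*where $\chi$ is holomorphic and $b$ is continuous. If $m$ is odd, then $b>0$.*

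*(b) If $W$ is real and admissible, then $\lambda W$ is escaping for almost every $\lambda>0$. On every interval of such $\lambda$, the function $b(\lambda W)$ is real analytic and nonconstant.*

*(c) If $m$ is even, then $\chi\equiv1$ and*
$$b(w/r^2)=2\ln|r|+\frac2m\ln|\gamma|+\mathrm{const}.$$
*If $m$ is odd, then $w/r^2$ is escaping for complex $|r|\ge2$, and uniformly in such $r$,*
$$\chi(w/r^2)=1+O(1/|\mu|),\qquad b(w/r^2)=2\ln|r|+\frac{2\ln|\mu|}{d-1}+O(1/|\mu|).$$
*Both functions are analytic in real $(r,\gamma)$.*

**Proof** For odd $m$, we have $|P(r)|\ge3|r|$ whenever $|r|\ge1$. This gives openness and the locally uniform convergence of $\chi_j$. It also gives the estimate of $\chi$ in (c), since $r_1=P(r)$ for $W=w/r^2$.

For either parity, (6) implies
$$\ln\|W_{j+1}\|=(e_{j+1}/e_j)\ln\|W_j\|+O(1).$$
Dividing by $e_{j+1}$ and summing yields (7), with $b$ continuous. For even $m$, the remaining assertions follow from the homogeneity of $W_j$ in $W$ and $\gamma$.

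Let $m$ be odd. Since $W_{i\ell+1}=w/r_i^2$ and $e_{i\ell+1}=d^i$, we have $b(W)=2H(r_1)/d$, where $H(r):=\lim_id^{-i}\ln|P^i(r)|$. For $|r|\ge2$,
$$H(r)=\ln|r|+\frac{\ln|\mu|}{d-1}+\sum_{i\ge0}d^{-i-1}\ln\left|1+\frac{m-1}{\mu(P^i(r))^d}\right|.$$
Together with $H\circ P=dH$, this proves (c). It also shows that $H$ is positive at points with unbounded orbits, and is analytic and nonconstant on real intervals of such points.

The value of $r_1-m+1$ at $\lambda W$ is a nonzero constant times $\lambda^{-d/2}$, and the iterated preimages of $\{0,-1\}$ are countable. It remains to show that the set $C$ of real points with bounded $P$-orbits is null. On $C$ we have $|r|<1$ and $|P(r)|<1$, so $|P'(r)|\ge d|\mu||r|^d\ge d(m-2)>2$. Since $P$ maps $C$ into itself at most two-to-one, $C$ has measure zero. □

By (7), the exponent of $z_j$ deviates from $a_j$ by about $e_jb(W)/\ln(1/|x|)$. This deviation becomes significant when $2^j\asymp\ln(1/|x|)$, and we now describe what happens then.

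The residues of $2^j$ modulo $2m$ are eventually periodic. Let $\mathcal N$ be a residue class of integers modulo their period. For $i\in\mathbb Z$, let $B_i\in(0,2m)$ be the residue of $2^{n+i}$ for large $n\in\mathcal N$. Define
$$\alpha_i(\eta):=[B_i+2^i\eta],$$
where $\eta$ is real, and $\eta>0$ if $m$ is odd. Then $\alpha_{i+1}=T(\alpha_i)$, and $\alpha_i(\eta)<m-1$ for all sufficiently negative $i$.

The *exit index* of $\eta$ is the least $i$ with $\alpha_i(\eta)\ge m-1$, if there is one. We call $\eta$ *proper* if it has an exit index $i$ and $m-1<\alpha_i(\eta)<m$. Proper numbers form an open set. This set has full measure, since almost every orbit of the doubling map modulo $2m$ is dense, and only countably many $\eta$ make some $\alpha_i(\eta)$ an integer.

Set $\widehat w:=w/(m-1)^2$.

**Lemma 3.2** *Let $\Lambda>0$, and let $\overline W$ be a real escaping vector. Suppose that $\eta:=\Lambda b(\overline W)$ has exit index $i$, and $\alpha_i(\eta)<m$. Then $\overline W$ has a complex neighborhood $\mathcal W$ such that, for any fixed $\theta>0$, the following holds as $n\to\infty$ in $\mathcal N$, uniformly in $W\in\mathcal W$. Let a complex point $u^1$ satisfy*
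$$x_1=x,\qquad\ln(1/|x|)=2^{n-1}/\Lambda+O(1),\qquad z_1=x^2\big(W+O(|x|^\theta)\big),$$
*and set $k:=n+i$.*

*(a) The Newton iterates $u^1,\dots,u^k$ are well defined, and $x_j=(\chi_j+o(1))x$ for $j\le k$. For $j<k$, we have $|x|^{m-1+o(1)}\le\|z_j\|\le|x|^{3/2}$. Furthermore,*
$$z_k=x^A\big(Y+o(\|Y\|)\big),\qquad\|z_k\|\asymp|x|^{\alpha_i(\Lambda b(W))}.\tag{8}$$
*Here $A:=\alpha_i(\eta)-\eta\alpha_i'(\eta)$ is an even integer, and $Y$ depends only on $n$ and $W$. The vector $Y$ is a multiple of $w_l$, positive for real $W$, where $l\le J$ is the least positive integer with $\alpha_{i-l}(\eta)>m/2$.*

*(b) If $\eta$ is proper, then for some $\theta'>0$ independent of $\theta$, the next iterate satisfies*
$$x_{k+1}=\big((1-1/m)\chi(W)+o(1)\big)x,\qquad z_{k+1}=x_{k+1}^2\big(\widehat w+O(|x|^{\theta'})\big).$$

**Proof** Write $L:=\ln(1/|x|)$. Fix $i_0<i$ with $2^{i_0}|\eta|<1/8$, and set $k_0:=n+i_0$. We compare the iterates with a model sequence $(\widetilde x_j,\widetilde z_j)$. For $j\le k_0$, set
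$$\widetilde x_j:=\chi_jx,\qquad\widetilde z_j:=\widetilde x_j^{\,a_j}W_j.$$
For $k_0\le j<k$, set $\widetilde x_{j+1}:=\widetilde x_j$ and
$$\widetilde z_{j+1}:=\begin{cases}R(\widetilde z_j)&\text{if }\alpha_{j-n}(\eta)<m/2,\\ \gamma^2\widetilde x_j^{\,2m}w/\langle\beta,\widetilde z_j\rangle^2&\text{otherwise.}\end{cases}$$

Before the exit, no exponent $\alpha_{j-n}(\eta)$ equals $m/2$, since the next one would equal $m$. Also, every exponent above $m/2$ is followed by one that is at least $2$. The argument after (6) therefore shows that every $\widetilde z_j$ is a multiple of $R^s(W)$ or $R^s(w)$ with $s\le J-1$. Thus the model is well defined, and $|\langle\beta,\widetilde z_j\rangle|\asymp\|\widetilde z_j\|$.

Let $\widetilde a_j:=\ln\|\widetilde z_j\|/\ln|x|$. For $j\le k_0$, small $\mathcal W$ and large $n$, (7) gives
$$\widetilde a_j=a_j+e_jb(W)/L+O(1/L),\qquad|\widetilde a_j-a_j|\le1/4.\tag{9}$$
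Note that $e_jb(W)<0$ if $a_j=m-1$. Since $2^{n-1}/L=\Lambda+O(1/L)$, we obtain $\widetilde a_{k_0}=\alpha_{i_0}(\Lambda b(W))+O(1/L)$.

There remain only $i-i_0$ steps, and in each of them $\widetilde a_{j+1}=T(\widetilde a_j)+O(1/L)$. Hence
$$\widetilde a_j=\alpha_{j-n}(\Lambda b(W))+O(1/L),\qquad k_0\le j\le k.\tag{10}$$
By (9) and (10), we may shrink $\mathcal W$ and choose $\theta_0\in(0,1/8]$ so that for all $j<k$,
$$\widetilde a_j\ge7/4,\qquad|\widetilde a_j-m/2|\ge2\theta_0.$$
We may also ensure that $\widetilde a_j\le m-1-2\theta_0$, except at the indices $j<k_0$ with $a_j=m-1$.

Assume without loss of generality that $\theta\le\theta_0$, and set
$$\delta_j:=|x_j/\widetilde x_j-1|+\|z_j-\widetilde z_j\|/\|\widetilde z_j\|.$$
We claim that, as long as $\delta_j$ is small,
$$\delta_{j+1}\le K(\delta_j+|x|^\theta),\tag{11}$$
with $K$ independent of $j$ and $n$. There are three cases.

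- If the model applies $R$, use Lemma 2.1(a). Here $\xi/x_j=O(|x|^{3/4})$, and $R$ is smooth, homogeneous and nonzero near the relevant directions.
- If $m/2<\widetilde a_j\le m-1-2\theta_0$, then $1/t=O(|x|^{2\theta_0})$. Lemma 2.1(c) gives $x_{j+1}=x_j$ and $z_{j+1}=\gamma^2x_j^{2m}w/\langle\beta,z_j\rangle^2$, up to relative errors $O(|x|^{2\theta_0})$.
- If the model applies the third rule in (6), then $t$ differs from its model value by a factor $1+O(\delta_j)$. The model values of $r$ stay away from $0$ and $-1$, so Lemma 2.1(c) applies with a uniform $\sigma$ and gives (11).

Since $k=O(\ln L)$, (11) implies $\delta_j\le L^{O(1)}|x|^\theta=o(1)$ for all $j\le k$.

By construction, $\widetilde z_k=x^AY$ with $Y$ as stated. The integer $A$ is obtained from $a_{k_0}$ by the affine branches $a\mapsto2a$ and $a\mapsto2m-2a$ that take $\alpha_{i_0}(\eta)=a_{k_0}\pm2^{i_0}\eta$ to $\alpha_i(\eta)$. So $A$ is even, and it is the constant term of the affine function that agrees with $\alpha_i$ near $\eta$. This proves (a).

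If $\eta$ is proper, shrink $\mathcal W$ so that (8) gives $t=O(|x|^{\theta'})$ at $u^k$ for some $\theta'\in(0,1]$. Then (b) follows from Lemma 2.1(c). □

## 4 Attracting Cycles and Their Basins

By Lemma 3.2(b), a proper exit resets $z/x^2$ to $\widehat w$. We look for scales at which iterates started from this state arrive at the borderline exponent $m-1$.

Let $b_0:=b(\widehat w)$, and assume that $b_0\ne0$. By Lemma 3.1, this excludes at most two values of $\gamma$. Let $\varsigma$ be the sign of $b_0$.

**Lemma 4.1** *There exist a class $\mathcal N$ and an integer $M$ with $3\le M\le(m+1)/2$, depending only on $m$ and $\varsigma$, such that $\eta_0:=\varsigma M$ has exit index $0$ and*
$$\alpha_0(\eta_0)=m-1,\qquad\alpha_0(\eta_0)-\eta_0\alpha_0'(\eta_0)=m-1+M.$$
*The numbers $M$ and $m$ have opposite parity.*

**Proof** Consider the periodic residues of $\varsigma2^j$ in $(0,2m)$. They are even and differ from $m$. They also differ from $m-1$: by parity if $m$ is even, and by (A1) and $\varsigma=1$ if $m$ is odd. Doubling decreases any residue above $m$, so some residue lies below $m$.

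Let $B$ be the largest residue below $m$. Then $m/2<B\le m-2$, and $M:=m+1-B$ has the stated size and parity. Choose $\mathcal N$ so that the residues $C_i$ of $\varsigma B_i$ satisfy $C_0=B$. We have $\alpha_i(\eta_0)=[C_i+2^iM]$.

Let $i<0$. If $C_i>m$, then $m+1<C_i+2^iM<3m-1$. If $C_i<m$ and $i=-1$, then $C_i=B/2$, and $C_i+M/2=(m+1)/2$. If $C_i<m$ and $i\le-2$, then
$$C_i+2^iM\le B+M/4=m+1-3M/4<m-1.$$
In every case $\alpha_i(\eta_0)<m-1$. Finally, $\alpha_0(\eta)=2m-B-\varsigma\eta$ near $\eta_0$, which gives both equalities. □

Fix $\mathcal N$ and $M$ from this lemma, and set $\Lambda:=M/|b_0|$. Apply Lemma 3.2(a) with $W=\overline W=\widehat w$. At the iterate $u^n$, we obtain
$$t=\kappa_nx^M(1+o(1)),\qquad\kappa_n:=\frac{\langle\beta,Y\rangle}{\gamma\chi(\widehat w)^{m-1}},\tag{12}$$
and $|t|\asymp1$ when $\ln(1/|x|)=2^{n-1}/\Lambda$. Define a real number $\varepsilon_n$ by
$$\kappa_n\varepsilon_n^M=1-2m.\tag{13}$$

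If $m$ is even, then $M$ is odd, and (13) has exactly one real root. If $m$ is odd, then $\kappa_n$ has the sign of $\gamma\langle\beta,w_l\rangle$, where $l$ depends only on $m$. In this case we restrict the sign of $\gamma$ so that $\kappa_n<0$. Then (13) has two opposite roots, and what follows applies to each of them. In both cases,
$$|\varepsilon_n|\asymp\exp(-2^{n-1}/\Lambda).$$

On the half-line $I:=\{s>0\mid s^M\ge0.9\}$, define
$$r(s):=m-1-(2m-1)s^M,\qquad\eta(s):=\Lambda b(w/r(s)^2),$$
$$h(s):=\Big(1-\frac1m\Big)\chi(\widehat w)\,\chi(w/r(s)^2)\,\frac{r(s)}{r(s)+1}\,s.$$
Observe that $r(s)<-4$ on $I$.

**Lemma 4.2** *Let $\bar s\in I$, and let $\eta(\bar s)$ be proper with exit index $i$. Then there exist $\theta'>0$ and a complex neighborhood of $\bar s$ with the following property. For any fixed $\theta>0$, uniformly in $s$ from this neighborhood and as $n\to\infty$ in $\mathcal N$, $2n+i$ Newton steps take a point with*
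$$x=s\varepsilon_n,\qquad z/x^2=\widehat w+O(|\varepsilon_n|^\theta)$$
*to a point with*
$$x=(h(s)+o(1))\varepsilon_n,\qquad z/x^2=\widehat w+O(|\varepsilon_n|^{\theta'}).$$
*All intermediate iterates have norm $\asymp|\varepsilon_n|$.*

**Proof** After $n-1$ steps, $x$ has been multiplied by $\chi(\widehat w)+o(1)$, and (12) and (13) give $m-1+t=r(s)+o(1)$. By Lemma 2.1(c), the next step multiplies $x$ by $r(s)/(r(s)+1)+o(1)$ and yields $z/x^2=w/r(s)^2+o(1)$.

Now apply Lemma 3.2(b) with $\overline W=w/r(\bar s)^2$, and with $W$ equal to the actual value of $z/x^2$. This accounts for the remaining $n+i$ steps. □

**Lemma 4.3** *Let $m$ be even, or let $m$ be odd and $|\gamma|$ large enough. Then $h$ maps $I$ into itself and has a fixed point $s_*$, with $|h'(s_*)|<1$, that attracts all of $I$. If $m$ is even, then $s_*=1$. If $m$ is odd, then $s_*$ is analytic in $\gamma$ and tends to $1$ as $|\gamma|\to\infty$.*

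**Proof** Suppose first that $\chi\equiv1$. Let $\varphi(\omega):=\ln h(e^\omega)$ for $\omega\ge-\omega_0$, where $\omega_0:=M^{-1}\ln(10/9)$. Since $r(1)=-m$, we have $\varphi(0)=0$. With $Q:=(2m-1)e^{M\omega}$,
$$\varphi'(\omega)=1-\frac{MQ}{(Q-m)(Q-m+1)}.$$
This expression increases with $Q$ and is less than $1$. At the left endpoint $Q=0.9(2m-1)$,
$$(Q-m)(Q-m+1)-(m+1)Q/4=0.19m^2-0.865m+0.135>0.$$
As $M\le(m+1)/2$, it follows that $\varphi'>-1$ everywhere. The same bound on $M$ gives $\varphi'\ge0$ for $Q\ge2m$, and hence for $\omega\ge\omega_0$.

Consequently, $\varphi$ is a contraction of $[-\omega_0,\omega_0]$ into its interior, and $\inf\varphi>-\omega_0$. Moreover, $\varphi(\omega)-\omega$ is bounded above by a negative constant for $\omega\ge\omega_0$. These properties imply the assertion, and they survive uniformly small $C^1$ perturbations of $\varphi$.

For odd $m$, the factors $\chi$ change $\varphi$ and $\varphi'$ by $O(1/|\mu|)$, by Lemma 3.1(c) and Cauchy's estimate. Analyticity of $s_*$ follows from the implicit function theorem. □

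**Theorem 4.1** *Let $\Phi$ be real analytic near a corank-one solution $\bar u$ of (1), and let (A1) and (A2) hold. There is an open set $\mathcal G\subset\mathbb R$, depending only on $m,q,\beta,c$, which has full measure in $\mathbb R$ if $m$ is even, and full measure in a half-line if $m$ is odd. For $\gamma\in\mathcal G$, there exist an arithmetic progression $\mathcal N$, an integer $i_*$ and $\Lambda>0$ such that the following assertions hold.*

*(a) For every large $n\in\mathcal N$, the Newton method has an attracting cycle $\Gamma_n$ of period $2n+i_*$, whose points satisfy*
$$\|u-\bar u\|\asymp\exp(-2^{n-1}/\Lambda).$$
*If $m$ is odd, it has a second such cycle $\Gamma_n'$.*

*(b) There are radii $\rho_n\to0$ such that the basin of $\Gamma_n$ occupies at least the share $1/2-o(1)$ of the ball of radius $\rho_n$ centered at $\bar u$. If $m$ is odd, the basins of $\Gamma_n$ and $\Gamma_n'$ together occupy the share $1-o(1)$.*

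*In particular, the set of starting points from which the method converges to $\bar u$ has lower density at most $1/2$ at $\bar u$ if $m$ is even, and lower density zero if $m$ is odd.*

**Proof** Among the values of $\gamma$ allowed above, let $\mathcal G$ consist of those for which
$$\eta(s_*)=\varsigma M\,b(w/r(s_*)^2)/b_0\quad\text{is proper.}\tag{14}$$
By Lemmas 3.1(c) and 4.3, the difference $b(w/r(s_*)^2)-b_0$ equals $2\ln(m/(m-1))$ for even $m$. For odd $m$, it tends to this number as $|\gamma|\to\infty$. In the first case, $b_0=(2/m)\ln|\gamma|+\mathrm{const}$, and in the second, $b_0\to\infty$.

Hence $\eta(s_*)$ is a nonconstant analytic function of $\gamma$ on each interval of allowed values. Preimages of null sets under such functions are null, so $\mathcal G$ has the stated properties. Let $i_*$ be the exit index of $\eta(s_*)$.

(a) Take $\theta'$ from Lemma 4.2 for $\bar s=s_*$. Choose a small $\delta>0$ so that $h$ maps the closed complex disc $|s-s_*|\le\delta$ into its interior. In the holomorphic coordinates $s=x/\varepsilon_n$ and $W=z/x^2$, consider
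$$U_n:=\{(s,W)\in\mathbb C^p\mid|s-s_*|<\delta,\ \|W-\widehat w\|<|\varepsilon_n|^{\theta'/2}\}.$$
By Lemma 4.2, for large $n$ the $(2n+i_*)$th iterate of the Newton map is holomorphic on $U_n$ and maps it into a compact subset of $U_n$.

We now use the Earle–Hamilton theorem [4]: a holomorphic map of a bounded domain in $\mathbb C^p$ into a compact subset of that domain is a strict contraction for the Carathéodory–Reiffen metric, and has a unique fixed point, which attracts the entire domain. Here the fixed point is real, since real points have real iterates.

Its Newton orbit $\Gamma_n$ is asymptotically stable, and its points have norm $\asymp|\varepsilon_n|$. Exactly one of the $2n+i_*$ successive points has an exponent $\ln\|z\|/\ln|x|$ exceeding $m-1$ by a fixed amount, so the period is $2n+i_*$. For odd $m$, the other root of (13) gives $\Gamma_n'$, along which $x$ has the opposite sign.

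(b) Let $\mathcal S$ be the set of $s\ge1$ such that $\eta(h^j(s))$ is proper for all $j\ge0$. Each function $\eta\circ h^j$ is analytic and nonconstant on $I$, so $\mathcal S$ has full measure in $[1,\infty)$.

Fix $s\in\mathcal S$ and $\theta>0$. We claim that, for large $n$, real points with
$$x=(s+o(1))\varepsilon_n,\qquad z/x^2=\widehat w+O(|\varepsilon_n|^\theta)\tag{15}$$
belong to the basin of $\Gamma_n$. Indeed, by Lemma 4.3, a fixed number of applications of Lemma 4.2 brings $x/\varepsilon_n$ within $\delta/2$ of $s_*$. One more application leads into $U_n$.

For almost every $\zeta_2$, the vector $R(\zeta_2)$ is admissible. Varying $\zeta_1$ rescales $V(\zeta)$. Thus, by Lemma 3.1(b) and Fubini's theorem, for almost every $\zeta$ the vector $V(\zeta)$ is escaping and $\Lambda b(V(\zeta))$ is proper. For such $\zeta$, (5) and Lemma 3.2(b) show that the iterates started at $\varepsilon_n\zeta$ reach a point (15) with
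$$s=S(\zeta):=(1-1/m)\chi(V(\zeta))X(\zeta).$$

The function $S$ is nonzero almost everywhere, and $S(\lambda\zeta)=\lambda S(\zeta)$ for real $\lambda\ne0$. Using polar coordinates, we see that $S(\zeta)\in\mathcal S$ for almost every $\zeta$ with $S(\zeta)\ge1$. For each such $\zeta$, the point $\varepsilon_n\zeta$ lies in the basin of $\Gamma_n$ for all large $n$.

Fix $K>0$. By Fatou's lemma, the lower limit of the share of this basin in the ball of radius $K|\varepsilon_n|$ is at least the share of $\{S\ge1\}$ in the ball of radius $K$. The latter share tends to $1/2$ as $K\to\infty$. We can therefore take $\rho_n=K_n|\varepsilon_n|$, with $K_n\to\infty$ slowly enough. For odd $m$, the same argument applies to $\Gamma_n'$, and the two basins are disjoint. □

**Remark 4.1** The Levenberg–Marquardt method with regularization parameter $\|\Phi(u)\|^\tau$, $\tau>2$, is trapped in the same way.

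At every point where a step is taken in the proof above, $|D|$ is bounded below by a constant times $\|z\|+|x|^{m-1}$. Hence $\|\Phi'(u)^{-1}\|=O(1/\|\Phi(u)\|)$ there. The Levenberg–Marquardt step $\widetilde v$ satisfies
$$\Phi(u)+\Phi'(u)\widetilde v=-\|\Phi(u)\|^\tau(\Phi'(u)^\top)^{-1}\widetilde v.$$
Since the Newton step $v$ satisfies $\|\Phi(u)\|=O(\|v\|)$, it follows that
$$\widetilde v-v=O(\|u\|^{\tau-2}\|v\|),\qquad G(u+\widetilde v)-G(u+v)=O(\|u\|^{\tau-2}\|v\|^2).$$

Thus (5) and Lemma 2.1(a), (c) remain valid, possibly with smaller positive exponents in the relative errors. So do Lemmas 3.2 and 4.2 for real points. The iterates started from the points considered in Theorem 4.1(b) therefore enter $U_n$, and from then on they stay at a distance $\asymp|\varepsilon_n|$ from $\bar u$. This argument does not cover $\tau=2$.

**Example 4.1** Let $p=2$, $G=y+x^2+y^2$ and $f=\gamma x^7-xG$. Then $\beta=-1$, $c=0$, and $w_j=1$ for all $j$. For almost every sufficiently large $\gamma>0$, the set of points from which the Newton method converges to $0$ has lower density zero at $0$.

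## 5 Absence of Starlike Domains of Convergence

For odd $m$ and $\gamma\in\mathcal G$, Theorem 4.1 rules out starlike domains of convergence of positive measure. For even $m$, it concerns only half of the directions. The next result treats the other half under a sign condition.

**Theorem 5.1** *Let $\Phi$ be real analytic near a corank-one solution $\bar u$ of (1), and let (A1) and (A2) hold with $m$ even. Suppose that $\langle\beta,w_1\rangle,\dots,\langle\beta,w_J\rangle$ do not all have the same sign.*

*(a) For every $\gamma\ne0$, almost every ray from $\bar u$ contains points arbitrarily close to $\bar u$ from which the method reaches an unsolvable equation (2). Hence every starlike set from which the method converges has measure zero.*

*(b) For almost every $\gamma\in\mathcal G$ and every large $n\in\mathcal N$, almost every ray from $\bar u$ meets the basin of $\Gamma_n$ arbitrarily close to $\bar u$.*

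**Proof** For almost every $\zeta$, the vector $W:=V(\zeta)$ is admissible and $b(W)\ne0$. Fix such a $\zeta$, and choose $l\le J$ with
$$\gamma X(\zeta)\langle\beta,w_l\rangle<0.\tag{16}$$
We construct a backward $T$-orbit of $m-1$, using the inverse branches $T_1(a):=a/2$ and $T_2(a):=m-a/2$.

Apply $T_1$ exactly $l-1$ times, and then $T_2$. Since $2^l\le m-2$, the result $m-(m-1)/2^l$ is a noninteger in $(m/2,m-1)$. Apply $T_1$ as often as needed to reach $(2,4)$, and then $T_2$. This gives a number $\alpha\in(m-2,m-1)$.

The sign of $e_j$ changes after each index with $a_j>m/2$, and such indices recur periodically. So there is a residue class $\mathcal N'$ such that $a_j>m/2$ and $e_jb(W)>0$ for large $j\in\mathcal N'$. Define $B_i$ and $\alpha_i$ using this class. The periodic exponents $[B_i]$ belong to $[4,m-2]$, because both preimages of $2$ under $T$ are odd.

Continue backward from $\alpha$ by the branches that take $[B_0]$ to $[B_{-1}],[B_{-2}],\dots$. The ratio of the current value to the corresponding $[B_i]$ stays above $1/2$. Indeed, this is true initially, $T_1$ preserves the ratio, and $T_2$ puts both numbers in $(m/2,m)$. Therefore all values exceed $2$, and hence all are less than $m-1$.

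The orbit just constructed is $(\alpha_i(\eta))$ for
$$\eta:=(\alpha-[B_0])\operatorname{sign}b(W).$$
At its exit index, the exponent equals $m-1$. Apply Lemma 3.2(a) to the point (5), with the class $\mathcal N'$ and with $\Lambda':=\eta/b(W)>0$ in place of $\Lambda$. For large $j\in\mathcal N'$ and $\lambda\asymp\exp(-2^{j-1}/\Lambda')$, the iterates started at $\lambda\zeta$ reach a point where
$$t=\kappa\lambda^{A-m+1}(1+o(1)),\qquad|t|\asymp1,$$
with $\kappa$ independent of $\lambda$. By (16), $\kappa<0$. The integer $A-m+1$ is odd, and hence nonzero.

Thus there is an interval of $\lambda$, with a bounded ratio of endpoints, over which $t$ passes between $-2m+o(1)$ and $-m/2+o(1)$. The point in question depends continuously on $\lambda$. By Lemma 2.1(b), $D$ changes sign on this interval, while $N$ does not vanish. At a zero of $D$, equation (2) has no solution. Letting $j\to\infty$ proves (a).

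For (b), return to $\mathcal N$ and $\Lambda$ from Sect. 4. The number $\Lambda b(w)=\varsigma M(1-2\ln(m-1)/b_0)$ is proper for almost every $\gamma$. Fix $s$ with $(1-1/m)s\in\mathcal S$. By Lemma 3.2(b) and (15), for all large $n$ the basin of $\Gamma_n$ contains every real point with $x=s\varepsilon_n$ and $z/x^2$ in a fixed neighborhood of $w$.

Fix a large $n$, and consider the interval of $\lambda$ above. At its endpoints, $\xi=-N/D$ is $O(\lambda)$ and has opposite signs. Moving from either endpoint to the nearest zero of $D$ makes $|\xi|$ tend to infinity without a change of sign. Hence, for large $j$, some $\lambda$ in the interval gives $x^+=s\varepsilon_n$. By Lemma 2.1(b),
$$z^+/(x^+)^2=w+O(|\varepsilon_n|)+o(1)$$
as $j\to\infty$, so this point belongs to the basin of $\Gamma_n$. □

The hypotheses of Theorem 5.1 hold, for instance, for $G=y+x^2-y^2$ and $f=\gamma x^6+xG$, where $w_1=1$ and $w_2=w_3=-1$.

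## 6 Application to a Smooth Reformulation of Nonlinear Complementarity Problems

As in [5, 14], the complementarity problem
$$u\ge0,\qquad F(u)\ge0,\qquad\langle u,F(u)\rangle=0$$
can be written in the form (1) with
$$\Phi_i(u):=2u_iF_i(u)-(\min\{0,u_i+F_i(u)\})^2.\tag{17}$$
For polynomial $F$, this mapping has a strongly semismooth derivative. The following example shows that the directions excluded in [5] can lead to attracting cycles, even at an isolated solution satisfying the key assumption.

**Example 6.1** Let $p=2$ and
$$F(u)=(u_1^5-u_1^2-u_2+1,\ u_1^2+u_2-1).$$
Then $\bar u=(0,1)$ is an isolated solution violating strict complementarity. The key assumption holds with $\bar v=(-1,0)$, since the matrix in [5, (56)] is the identity. By [5, Theorem 3.1], the Newton method converges with ratio $1/2$ from points near $\bar u$ in a cone around $\bar v$.

Set $x=u_1$ and $y=u_2-1$. In the region where $u_i+F_i(u)>0$ for both $i$, the mapping (17) agrees, up to scaling and the order of its components, with the polynomial mapping
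$$G=(1+y)(y+x^2),\qquad f=x^6-x(y+x^2).$$
Here $m=6$, $\gamma=1$, $\beta=-1$, $c=0$ and $q=x^2+y^2$. Thus $w_j=1$ for all $j$, and $b(W)=-\ln|W|$.

The periodic residues of $2^j$ modulo $12$ are $4$ and $8$. Therefore $\mathcal N$ consists of the even integers, $M=3$, and $b_0=\ln25$. The model sequence in Lemma 3.2 gives $\kappa_n=-5^{2^n}$, so
$$\varepsilon_n=11^{1/3}\,5^{-2^n/3}>0.$$

It remains to check (14). We have $\eta(1)=3\ln6/\ln5=3.3398\ldots$. For $i\le-3$, the exponents $\alpha_i(\eta(1))$ differ from $4$ by less than $1/2$. For $i=-2,\dots,2$, they are, to within $0.01$,
$$4.83,\quad2.33,\quad4.66,\quad2.68,\quad5.36.$$
Hence $\eta(1)$ is proper, with exit index $2$.

After the first step, all iterates in the proof of Theorem 4.1 satisfy $x>0$ and $y=O(x^{3/2})$, so they lie in the region above. The starting points $\bar u+\varepsilon_n\zeta$ with $\zeta_1>\zeta_2$ lie there too for large $n$, and $S(\zeta)=5\zeta_1/6$.

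Consequently, for every large even $n$, the Newton method for (17) has an attracting cycle of period $2n+2$ through a point with $u_1=(1+o(1))\varepsilon_n$. Along a sequence of radii tending to zero, the basins of these cycles occupy asymptotically at least $3/8$ of the disc around $\bar u$. This is the share of the sector $\zeta_1>\max\{0,\zeta_2\}$.

## 7 Conclusions

For analytic equations with a generic second derivative, almost every corank-one solution whose multiplicity is even and not a power of two is a limit of attracting cycles of the Newton method. For odd multiplicities satisfying (A1), the same is true for almost every leading coefficient in a half-line. The loss of 2-regularity in null directions can thus prevent convergence from asymptotically half, or all, of arbitrarily small balls around the solution.

The estimates of the basins were proved along a sequence of radii. We have not determined the share of convergent starting points at all radii, nor whether the set of such points can have measure zero. The Levenberg–Marquardt method with $\tau=2$, the LP-Newton method and algorithms with linesearch are not covered by this analysis.
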